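# Closing the Zipper: Sharp limits on the overlap in algorithm-agnostic inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zipper test compares two cross-fitted predictors on overlapping testing splits. Its theory fixes the overlap proportion, whereas its practical rule fixes the number $m$ of observations that each split keeps outside the overlap. We ask how small $m$ can be. Suppose that both learners are consistent, and that the restricted learner either nearly matches the oracle or dominates the full learner. In the models below, the answer is then of order $K^2$, where $K$ is the number of folds, and the full learner needs no convergence rate.

For squared loss with Gaussian errors, fixed $K$ and $m$, and levels $\alpha\le0.08$, we find the exact condition under which no such learners exceed the limiting size of the oracle test. In the basic case it reads approximately $m\ge z_{1-\alpha}^2K^2$. For cross-entropy loss, with continuous covariates and success probabilities that come arbitrarily close to zero, we determine the worst-case size up to a normal approximation error that vanishes as $m$ grows. The extremal learners know the folds, but in the Gaussian model learners that do not know them already force the order $K^2$. Under a variance condition, the test with fixed $K$ and $m$ detects every signal of larger order than $1/n$ plus the excess risk of the full learner.

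## 1 Introduction

Comparing the held-out losses of two black box predictors is a convenient way to test goodness-of-fit. When the two models are equally good, the loss difference has a degenerate distribution. Chen, Jia, Wang and Zou (2023) repair this with the Zipper, which evaluates the predictors on two splits that overlap only in part. More overlap gives more power, and complete overlap brings the degeneracy back. This paper determines how close to complete overlap one can go.

### 1.1 Goodness-of-fit testing with overlapping splits

Let $Z_i=(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $Z$, and let $\ell(g,Z)$ be the loss of a prediction function $g$. Let $f$ and $f_{\mathcal S}$ minimize the expected loss over classes $\mathcal F\supseteq\mathcal F_{\mathcal S}$, and put $\psi=E\ell(f_{\mathcal S},Z)-E\ell(f,Z)$. We test $H_0:\psi=0$. Like Chen et al., we take $f=f_{\mathcal S}$ under $H_0$. We also assume that $\sigma^2=\operatorname{Var}\ell(f,Z)\in(0,\infty)$.

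Partition the indices into $K\ge2$ equal folds $\mathcal D_k$, and fit $\hat f_k$ and $\hat f_{k,\mathcal S}$ without fold $k$. For $i\in\mathcal D_k$, write
$$L_i=\ell(\hat f_k,Z_i),\qquad L_i^{\mathcal S}=\ell(\hat f_{k,\mathcal S},Z_i),\qquad L_i^*=\ell(f,Z_i).$$
Let $m\le n/2$ be a multiple of $K$. In each fold, draw two disjoint random subsets of size $m/K$, independently of everything else. Call their unions over the folds $a$ and $b$. The Zipper statistic with slider $\tau=(n-2m)/(n-m)$ can be written as
$$T=\frac{\sum_{i\notin a}L_i^{\mathcal S}-\sum_{i\notin b}L_i}{\{m(\hat\sigma^2+\hat\sigma_{\mathcal S}^2)\}^{1/2}},$$
where $\hat\sigma^2$ and $\hat\sigma^2_{\mathcal S}$ average the within-fold empirical variances of the $L_i$ and the $L_i^{\mathcal S}$. The test rejects when $T>z:=z_{1-\alpha}$. Throughout, $\alpha\le0.08$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

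### 1.2 The slider question

Chen et al. prove that $T$ is asymptotically standard normal under $H_0$ when $\tau$ and $K$ are fixed and both learners converge faster than $n^{-1/4}$. In that regime $m$ is proportional to $n$, and their power approximation is nontrivial only when $\psi$ is at least of order $n^{-1/2}$.

For practice they propose a constant $m$, such as 30 or 50, with a possible cap on $\tau$ for very large samples. The reasoning is that a mean of $m$ losses is then nearly normal. Their theory does not cover this rule, and the rule does not involve $K$.

*Can a bounded number of observations outside the overlap protect the test against an arbitrary black box, and how many are needed?*

If the restricted learner is too inaccurate, no bounded number is enough (Remark 2.1). Otherwise we show that a bounded number can be enough, and that it grows like $K^2$. A poor full learner makes the statistic drift downward. Cross-fitting lets the folds fluctuate upward together, so their fluctuations add linearly in $K$. The noise from the observations outside the overlap, of order $\sqrt m$, has to absorb this.

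### 1.3 Existing results

Williamson et al. (2023) use disjoint testing splits, and Dai, Shen and Pan (2022) also study data perturbation. Related devices appear in Schennach and Wilhelm (2017) and Pitarakis (2025). Bayle, Janson and Mackey (2026) show that the fully paired comparison can fail even for stable learners. Fava (2026) and Xu, Zheng and Yang (2026) recalibrate it under locality or expansion assumptions on the learners.

The closest work on arbitrary learners is Du et al. (2026). They prove that cross-validation inflates the variance by a factor of at most $K$. For large folds and *fold-blind* learners, which do not see how their training data are divided into folds, the sharp factor is
$$c_K=1+(K-1)\{1-1/(K-1)\}^{K-2}\ \ge\ 1+(K-1)/e .$$
They also show that the sharp fold-blind factor generally does not give a valid test. The same two factors arise in our Gaussian examples. We prove that, for the Zipper, the factor $K$ gives the exact boundary of validity over all admissible learners.

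Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) obtains rate-free tests by averaging the likelihood ratios of the folds, and Ramdas and Manole (2023) sharpen it by randomization. The Zipper effectively multiplies these ratios, and the product need not have mean at most one. Kuang, Gang and Xia (2026, Theorem 3) find the sharp threshold for one variable of mean at most one with added Gaussian noise on the log scale. The upper bound in our Theorem 3 is essentially their calculation applied to a geometric mean. What is new there is that cross-fitted classifiers attain it. Theorems 1 and 2 need strictly less noise than that calculation gives, and rest on a different inequality.

## 2 Our answer

### 2.1 Separating the noise from the comparison

We let $n\to\infty$ in one of two regimes. Either $K$ and $m$ are fixed, or $m\to\infty$ and $K/n\to0$. Put
$$s=\sigma\sqrt{2m},\qquad \Delta_n=(1-m/n)\sum_{i=1}^n(L_i^{\mathcal S}-L_i).$$
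Let $G_m$ be the distribution function of $s^{-1}\sum_{i=1}^m(L_i^*-L_{m+i}^*)$, and let $\omega_m=\sup_t|G_m(t)-\Phi(t)|$. Then $\omega_m\to0$ as $m\to\infty$. Condition (A1) of the Appendix asks only that the fitted losses be consistent in mean square.

**Proposition 2.1.** *Under $H_0$ and (A1), in either regime,*
$$\big|\Pr(T>z)-E\,\Phi(\Delta_n/s-z)\big|\le\omega_m+o(1).$$
*If $K$ and $m$ are fixed and $G_m$ is continuous, then $\Pr(T>z)=E\,G_m(\Delta_n/s-z)+o(1)$.*

So the test acts like the fully paired comparison plus independent noise. To control the comparison we use Condition (A2). It requires *comparators* $g_k$, built without fold $k$, whose total held-out loss the restricted learner exceeds by at most $o_P(\sqrt m)$. Each result on size then requires $g_k$ to dominate $\hat f_k$ in a stated sense. Two choices matter.

- With $g_k=\hat f_{k,\mathcal S}$, Condition (A2) is automatic, and dominance compares the two learners.
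- With $g_k=f$, dominance is automatic in Theorems 1 and 3, and (A2) concerns the restricted learner alone.

**Remark 2.1.** Condition (A2) holds with $g_k=f$ if $\mathcal F_{\mathcal S}$ is a singleton, or if the restricted fit is replaced by an empirical risk minimizer on the whole sample. It also holds for a cross-fitted black box whose average excess risk is $o_P(\sqrt m/n)$, if $K=O(\sqrt m)$ and a variance condition holds (Section S.7).

Some such condition is necessary. For squared loss, take $\hat f_k=f$ and $\hat f_{k,\mathcal S}=f+n^{-1/3}$. Then $\Delta_n/n^{1/3}\to1$ in probability, so the size tends to one for every fixed $m$, although both learners beat the rate $n^{-1/4}$.

### 2.2 Null behaviors under squared loss

Let $\ell$ be the squared loss and $Y=f(X)+\varepsilon$, with $\varepsilon\sim N(0,\sigma_Y^2)$ independent of $X$. In this subsection, the fits and comparators for fold $k$ may also use the covariates of that fold. Write $\|g\|_k^2=\sum_{i\in\mathcal D_k}g(X_i)^2$. For $\gamma\in(0,1]$, we require
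$$\|\hat f_k-f\|_k^2-\|g_k-f\|_k^2\ \ge\ \gamma\|\hat f_k-g_k\|_k^2-r_k,\qquad r_k\ge0,\quad \sum_kr_k=o_P(1).\tag{1}$$
The basic case is $\gamma=1$. It covers $g_k=f$, nested least squares in fixed dimension, and the projection of $\hat f_k$ onto a convex class $\mathcal F_{\mathcal S}$. Two unrelated black boxes satisfy (1) with $\gamma=(1-\rho)/(1+\rho)$ if the error of the restricted one is at most $\rho<1$ times that of the full one, whatever their rates. Section S.7 verifies these examples.

Let $W_m$ be half the difference of two independent $\chi^2_m$ variables. The oracle test, which uses $f$ for both fits, has limiting size $\alpha_m=\Pr(W_m>z\sqrt m)$, and $\alpha_m\to\alpha$ as $m\to\infty$. With $\mathcal K_\nu$ the modified Bessel function of the second kind, define
$$\kappa_m=\frac{\mathcal K_{(m-1)/2}(z\sqrt m)}{\mathcal K_{(m-3)/2}(z\sqrt m)} .$$

**Theorem 1 (Exact threshold).** *In the Gaussian model above, assume $H_0$ and fix $K\ge2$, $m\ge3$ and $\gamma\in(0,1]$. Call a sequence of learners admissible if it satisfies (A1), (A2) and (1).*

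*(a) If $K\le\gamma\kappa_m$, then $\limsup_n\Pr(T>z)\le\alpha_m$ for all admissible learners.*

*(b) Suppose that $\mathcal F$ contains all constant shifts of $f$, and that $\mathcal F_{\mathcal S}$ does too if $\gamma<1$. If $K>\gamma\kappa_m$, there are admissible learners with errors $O_P(n^{-1/2})$ for which $\lim_n\Pr(T>z)>\alpha_m$. If $c_K>\gamma\kappa_m$, they can be taken fold-blind.*

*(c) The threshold satisfies*
$$\frac{m-3}{z\sqrt m}\le\kappa_m-\frac1{\kappa_m}\le\frac{m-2}{z\sqrt m}.$$

**Remark 2.2.** By (c), the condition in (a) is approximately $m\ge z^2K^2/\gamma^2$. Fold-blind learners already force approximately $m\ge z^2K^2/(e\gamma)^2$. With $\gamma=1$, part (b) applies to the simplest example of Chen et al., which has no covariates and tests $E(Y)=0$.

The failure becomes substantial well beyond the threshold.

**Proposition 2.2.** *In the setting of Theorem 1 with $\gamma=1$, suppose that $X$ has no atoms and that $\mathcal F$ contains $f$ plus any simple function. If $\lambda=K/\sqrt m>1/z$, the supremum of the limiting size over admissible learners with errors $O_P(n^{-1/2})$ is at least*
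$$\Phi\big(-\sqrt{2\lambda z-1}/\lambda\big)-\omega_m .$$
*For fold-blind learners, the same statement holds with $\lambda=c_K/\sqrt m$.*

The first term exceeds $\alpha$ and tends to $1/2$ as $\lambda\to\infty$.

### 2.3 Null behaviors under other losses

The constant $z$ is not special to Gaussian errors. It persists when no single observation contributes much to the comparison. Let $\mathcal T_k$ denote the information used to train for fold $k$, and put $\xi_k=\ell(g_k,Z)-\ell(\hat f_k,Z)$ for a fresh observation $Z$.

**Theorem 2 (General losses).** *Assume $H_0$, (A1) and (A2), in either regime. Suppose that there are constants $B>0$ and $\epsilon_n\to0$ such that, with probability tending to one, for every $k$ and conditionally on $\mathcal T_k$,*
$$\operatorname{Var}\xi_k\le-2B\,E\xi_k,\qquad E|\xi_k-E\xi_k|^3\le\epsilon_n\operatorname{Var}\xi_k.$$
*If $\sigma\sqrt{2m}\ge zBK$, then $\Pr(T>z)\le\alpha+\omega_m+o(1)$.*

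**Remark 2.3.** Take $g_k=f$, with $f$ the regression function. For cross-entropy loss, any $B>1$ works if the fitted log-likelihood converges uniformly. For squared loss, any $B>2\sup_x\operatorname{Var}(Y\mid X=x)$ works if $\hat f_k$ converges uniformly, the conditional variance is bounded away from zero, and the conditional third absolute moment of the error is bounded. The learners of Proposition 2.2 show that $z$ cannot be replaced by a smaller constant.

Without uniform convergence, a classifier can place large bets on rare events. This changes the constant, and we can then compute the whole worst-case curve. Let $Y\in\{0,1\}$ and $f(x)=\Pr(Y=1\mid X=x)$. Use the loss $\ell(g,Z)=-\log p_g(Z)$, where $p_g(Z)=g(X)^Y\{1-g(X)\}^{1-Y}$. Dominance now means
$$E\{p_{\hat f_k}(Z)/p_{g_k}(Z)\mid\mathcal T_k\}\le1.\tag{2}$$
This always holds for $g_k=f$. If $f$ depends only on a subvector $V$ of $X$, it also holds for $g_k=E\{\hat f_k(X)\mid V,\mathcal T_k\}$. Define
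$$A(\lambda)=\max_{p\ge0}\,e^{-p}\,\Phi(\lambda p-z).$$

**Theorem 3 (Worst-case size for cross-entropy).** *Assume $H_0$, and let $\lambda=K/(\sigma\sqrt{2m})$.*

*(a) In either regime, (A1), (A2) and (2) imply $\Pr(T>z)\le A(\lambda)+\omega_m+o(1)$.*

*(b) Fix $K$ and $m$. Suppose that $X$ has no atoms, that $\Pr\{0<f(X)<\eta\}>0$ for every $\eta>0$, and that $\mathcal F$ contains all measurable functions into $[0,1]$. Then the supremum of $\limsup_n\Pr(T>z)$ over the learners in (a) is at least $A(\lambda)-\omega_m$. This remains true if the restricted learner is the oracle and the full learner has excess risk $O_P(\log n/n)$.*

*(c) We have $A(\lambda)=\alpha$ if and only if $\lambda\le\alpha/\varphi(z)$, and $A(\lambda)\to1$ as $\lambda\to\infty$.*

**Remark 2.4.** The distributional assumptions of (b) hold for any nonconstant logistic model with Gaussian covariates. Up to $\omega_m$, the threshold is $\sigma\sqrt{2m}\ge K\varphi(z)/\alpha$. At level 5% its constant is 2.06, against 1.64 in Theorem 2. The extremal learners know the folds. They arrange for all folds to lose their bets on the same event, an idea borrowed from hat-guessing games (Ebert, 1998).

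### 2.4 Power analysis

Here the distribution may depend on $n$. Let $e_k$ and $e_{k,\mathcal S}$ be the conditional risks of the two cross-fitted predictors minus the risk of $f$, and let $\bar e=K^{-1}\sum_ke_k$. Condition (A3) bounds the variance of the loss difference by these excess risks.

**Theorem 4 (Power).** *Assume (A3). If $n\psi/(\sqrt m+K)\to\infty$ and $\bar e=o_P(\psi)$, then $\Pr(T>z)\to1$.*

With $K$ and $m$ fixed, the test therefore detects every $\psi$ of larger order than $1/n+\bar e$. The order $1/n$ cannot be improved in the Gaussian model, where the Kullback–Leibler divergence from the null is $n\psi/(2\sigma_Y^2)$.

### 2.5 Choosing the slider

Under the conditions above, $\sqrt m$ has two tasks. It must reach an explicit multiple of $K$. Unless the restricted learner dominates the full one, it must also be of larger order than $n$ times the restricted learner's excess risk. The first requirement has a sharp constant, and beyond it the full learner causes no additional asymptotic size. Letting $m$ grow slowly removes the error $\omega_m$.

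## 3 Numerical illustration

The following numbers evaluate our formulas at $\alpha=5\%$; they are not simulations. For $\gamma=1$, Theorem 1(c) shows that the smallest safe multiple of $K$ is $m=44$ for four folds and $m=70$ for five. For ten folds, $m=280$ is safe and $m=260$ is not.

For $m=50$ we get $4.27<\kappa_{50}<4.36$. Five folds therefore cross the threshold. Since $c_{10}\approx4.51$, fold-blind learners cross it with ten folds.

**Table 1.** Worst-case size (in %) for $m=50$, omitting $\omega_{50}$.

| | $K=5$ | $K=10$ | $K=25$ |
|---|---:|---:|---:|
| Gaussian model, lower bound (Proposition 2.2) | 5.2 | 8.8 | 17.8 |
| Cross-entropy with $\sigma=0.5$ (Theorem 3) | 10.0 | 23.7 | 50.1 |

## 4 Concluding remarks

When the restricted learner is accurate enough or dominates the full one, the Zipper can be closed on all but $O(K^2)$ observations, and in the worst case no further. Normality of a mean of $m$ losses is thus only part of what the slider must secure.

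Two questions remain open. For fold-blind learners and $K\ge3$, we locate the Gaussian threshold for $\sqrt m$ only within a factor of about $e$. Our results also need an upper bound on the restricted learner's error, or a dominance relation, and we do not estimate either from the data.

## Appendix

Let $\mathcal T_k$ be the $\sigma$-field generated by the partition, the data outside $\mathcal D_k$, and any independent randomness of the learners. The fit $\hat f_k$ is $\mathcal T_k$-measurable. In Section 2.2, $\mathcal T_k$ also contains the covariates of $\mathcal D_k$. No fit uses $a$ or $b$.

- **(A1)** $n^{-1}\sum_i\{(L_i-L_i^*)^2+(L_i^{\mathcal S}-L_i^*)^2\}\to0$ in probability.
- **(A2)** There are $\mathcal T_k$-measurable functions $g_k$ such that the positive part of $\sum_k\sum_{i\in\mathcal D_k}\{L_i^{\mathcal S}-\ell(g_k,Z_i)\}$ is $o_P(\sqrt m)$.
- **(A3)** Both fits are $\mathcal T_k$-measurable and belong to their classes, and $n^{-1}\sum_i\{L_i^2+(L_i^{\mathcal S})^2\}=O_P(1)$. For a constant $C$ and every $k$,
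$$\operatorname{Var}\{\ell(\hat f_{k,\mathcal S},Z)-\ell(\hat f_k,Z)\mid\mathcal T_k\}\le C(e_k+e_{k,\mathcal S}).$$

## Supplementary material: Proofs

Write $\Lambda_k=\sum_{i\in\mathcal D_k}\{\ell(g_k,Z_i)-L_i\}$. Condition (A2) gives
$$\Delta_n\le(1-m/n)\sum_k\Lambda_k+o_P(\sqrt m).\tag{3}$$
In Proposition 2.1, $\Delta_n/s$ enters through a uniformly continuous increasing function. The last term of (3) therefore adds only $o(1)$ to our upper bounds.

### S.1 Proof of Proposition 2.1

Let $\mathcal G$ be generated by the data, the folds and the fits. For $\mathcal G$-measurable numbers $x_i$, sampling without replacement within folds gives
$$E\Big(\sum_{i\in a}x_i\Bigm|\mathcal G\Big)=\frac mn\sum_ix_i,\qquad \operatorname{Var}\Big(\sum_{i\in a}x_i\Bigm|\mathcal G\Big)\le\frac mn\sum_ix_i^2,\tag{4}$$
and likewise for $b$.

Put $U_i=L_i-L_i^*$ and $U_i^{\mathcal S}=L_i^{\mathcal S}-L_i^*$. The numerator of $T$ equals $\Delta_n+W+R$, where
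$$W=\sum_{i\in b}L_i^*-\sum_{i\in a}L_i^*,\qquad R=\sum_{i\in b}U_i-\sum_{i\in a}U_i^{\mathcal S}-\frac mn\sum_i(U_i-U_i^{\mathcal S}).$$
By (4) and (A1), $R=o_P(\sqrt m)$.

Centering within folds is an orthogonal projection. By (A1), both $\hat\sigma$ and $\hat\sigma_{\mathcal S}$ are therefore within $o_P(1)$ of the corresponding estimator computed from the $L_i^*$. That estimator converges to $\sigma$, because the average squared error of the fold means has expectation $\sigma^2K/n\to0$. Hence
$$\{T>z\}=\{W/s>z-\Delta_n/s+o_P(1)\}.\tag{5}$$

To find the conditional law of $W$, we use the two-copy argument of Hoeffding (1952). Let $W'$ be built from an independent draw $(a',b')$.

- If $m$ is fixed, the two draws are disjoint with probability tending to one. Given disjoint draws, $W/s$ and $W'/s$ are independent with law $G_m$.
- If $m\to\infty$, condition on the draws. Then $W$ and $W'$ are linear combinations of the independent $L_i^*$. Their coefficients lie in $\{0,\pm1\}$, sum to zero and have squared norm $2m$. By (4), the inner product of the two coefficient vectors has second moment at most $8m^2/n$, so it is $o_P(m)$. Lindeberg's theorem shows that $(W/s,W'/s)$ converges to two independent standard normal variables.

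Let $G$ be $G_m$ in the first case and $\Phi$ in the second. For each $t$, the conditional probability $\Pr(W/s\le t\mid\mathcal G)$ has mean tending to $G(t)$ and second moment tending to $G(t)^2$. The same holds for left limits. By monotonicity, the conditional distribution function converges to $G$ uniformly in probability.

Since $\Delta_n$ is $\mathcal G$-measurable and $G$ is symmetric, both claims follow from (5). ∎

### S.2 Two lemmas

Bounding a sum of dependent variables through a convex majorant is classical (Meilijson and Nádas, 1979). The point of the next lemma is that a majorant can be chosen with no loss at the origin and nonpositive mean under every relevant normal law.

**Lemma 1.** *Let $W$ have an even, positive, continuously differentiable density $h$. Suppose that its score $\varrho=-h'/h$ is nondecreasing and concave on $(0,\infty)$, and that $c>0$ satisfies $c\varrho(c)\ge\sqrt2$. Then there is a nondecreasing Lipschitz function $H$, bounded below and with $H(0)=0$, such that:*

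*(i) for $0\le\theta\le1$ and real numbers $x_1,\ldots,x_K$ with mean $\bar x$,*
$$\Pr\{W>c-\theta\bar x/\varrho(c)\}\le\Pr(W>c)+\frac\theta K\sum_kH(x_k);$$

*(ii) $EH(N)\le0$ whenever $N\sim N(-\mu,v)$ with $\mu\ge v/2\ge0$.*

*Proof.* Multiply $W$ and $c$ by $\varrho(c)$. We may then assume that $\varrho(c)=1$ and $c\ge\sqrt2$. Define
$$w(u)=\frac{h\{(c-u)_+\}}{h(c)},\qquad H(x)=h(c)\int_0^xw(u)\,du .$$
The function $w$ is bounded and nondecreasing, so $H$ is convex and Lipschitz. Moreover $\Pr(W>c-x)-\Pr(W>c)\le H(x)$, with equality for $x\le c$. Thus $H$ is bounded below. Convexity and $H(0)=0$ give (i).

For (ii), monotonicity reduces the claim to $\mu=v/2>0$. The density of $N$ at $-x$ is then $e^x$ times its density at $x$. It therefore suffices to show that
$$D(x):=e^x\int_0^xw(-u)\,du-\int_0^xw(u)\,du\ \ge\ 0\qquad(x\ge0).$$
By concavity, there is $\beta\ge0$ with $\varrho(y)\le1+\beta(y-c)$ for all $y>0$. Integrating this inequality gives
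$$w(u)\le e^{u-\beta u^2/2}\quad(0\le u\le c),\qquad w(-u)\ge e^{-u-\beta u^2/2}\quad(u\ge0).\tag{6}$$
For $x\le c$, apply (6) and pair $u$ with $x-u$:
$$e^{-x/2}D(x)\ge\int_0^{x/2}\big(e^{x/2-u}-e^{u-x/2}\big)\big(e^{-\beta u^2/2}-e^{-\beta(x-u)^2/2}\big)\,du\ge0 .$$
For $x>c$, we have
$$D'(x)=e^x\Big\{\int_0^xw(-u)\,du+w(-x)\Big\}-w(c).$$
Since $\varrho\ge1$ on $[c,\infty)$, we have $w(-x)\ge\int_x^\infty w(-u)\,du$. By (6) and Jensen's inequality, the expression in braces is at least
$$\int_0^\infty e^{-u-\beta u^2/2}\,du\ge e^{-\beta}.$$
Also $w(c)\le e^{c-\beta c^2/2}\le e^{c-\beta}$. Hence $D'\ge0$ on $(c,\infty)$, which completes the proof. ∎

**Lemma 2.** *For $m\ge3$, the density of $W_m$ has the properties required of $h$ in Lemma 1. Its score satisfies $\varrho(z\sqrt m)=1/\kappa_m$, and for $x>0$,*
$$0<\varrho(x)<1,\qquad \frac{m-3}x\le\frac1{\varrho(x)}-\varrho(x)\le\frac{m-2}x.\tag{7}$$

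*Proof.* The variable $W_m$ is a difference of two independent Gamma$(m/2,1)$ variables. Its density is proportional to $|x|^\nu\mathcal K_\nu(|x|)$, with $\nu=(m-1)/2\ge1$. The standard Bessel recurrences give, for $x>0$,
$$\varrho=\mathcal K_{\nu-1}/\mathcal K_\nu,\qquad \varrho'=\varrho^2+(m-2)\varrho/x-1.$$
In particular $0<\varrho<1$ and $\varrho(0+)=0$. The density is a convolution of log-concave densities, so $\varrho'\ge0$.

Differentiating gives $\varrho''=2\varrho\varrho'+(m-2)(\varrho'/x-\varrho/x^2)$. At a zero of $\varrho''$ this forces $\varrho'>0$. Differentiating once more shows that at such a zero
$$\varrho'''=2(\varrho')^2+4\varrho\varrho'/x>0.$$
So if $\varrho''(x_0)\ge0$ for some $x_0$, then $\varrho''>0$ on $(x_0,\infty)$. This is impossible for a bounded nondecreasing function. Hence $\varrho$ is concave, and $0\le\varrho'\le\varrho/x$. Substituting these two bounds into the differential equation yields (7). ∎

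### S.3 Proofs of Theorem 1 and Proposition 2.2

Let $c=z\sqrt m$, and let $h$, $\varrho$ and $\bar F$ be the density, score and survival function of $W_m$. Here $s=2\sigma_Y^2\sqrt m$, so Proposition 2.1 reads
$$\Pr(T>z)=E\,\bar F\{c-\Delta_n/(2\sigma_Y^2)\}+o(1).\tag{8}$$
Part (c) of the theorem is (7) at $x=c$.

*Part (a).* We have $\varrho(c)\le\gamma/K\le1/2$. By (7) and $\alpha\le0.08$,
$$c\varrho(c)\ge\frac{c^2\{1-\varrho(c)^2\}}{m-2}\ge\frac34z^2>\sqrt2,$$
so Lemma 1 applies.

Take $r_k$ to be the smallest value allowed in (1), which is $\mathcal T_k$-measurable. Given $\mathcal T_k$, the variable $\Lambda_k$ is normal with mean $\|g_k-f\|_k^2-\|\hat f_k-f\|_k^2$ and variance $4\sigma_Y^2\|\hat f_k-g_k\|_k^2$. By (1), the variable
$$V_k=\gamma(\Lambda_k-r_k)/(2\sigma_Y^2)$$
is conditionally normal, with mean at most minus half its variance. Lemma 1(ii) gives $EH(V_k)\le0$.

By (3),
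$$\frac{\Delta_n}{2\sigma_Y^2}\le\frac{\theta\bar V}{\varrho(c)}+o_P(1),\qquad \theta=\Big(1-\frac mn\Big)\frac{K\varrho(c)}\gamma\le1 .$$
Lemma 1(i) and (8) prove the claim.

*Part (b).* The variables $N_j=(K/n)^{1/2}\sum_{i\in\mathcal D_j}\varepsilon_i/\sigma_Y$ are independent and standard normal. Let $q_k$ be a polynomial in $(N_j)_{j\ne k}$ with $Eq_k^2=1$. For $t>0$, set $\delta_k=t\sigma_Y(K/n)^{1/2}q_k$ and
$$\hat f_k=f+\tfrac12(1+\gamma)\delta_k,\qquad \hat f_{k,\mathcal S}=g_k=f-\tfrac12(1-\gamma)\delta_k .$$
These learners have errors $O_P(n^{-1/2})$. They satisfy (A1) and (A2), and (1) holds with equality and $r_k=0$. Direct expansion gives
$$\frac1{2\sigma_Y^2}\sum_k\Lambda_k=Q_t:=t\sum_kN_kq_k-\frac{\gamma t^2}2\sum_kq_k^2 .$$
The law of $Q_t$ does not depend on $n$.

Write $E(\sum_kN_kq_k)^2=KJ$. The function $\bar F$ has a bounded continuous second derivative. Taylor's formula and dominated convergence show that, as $t\to0$, the limit of (8) is
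$$E\bar F(c-Q_t)=\alpha_m+\tfrac12Kt^2h(c)\{J\varrho(c)-\gamma\}+o(t^2).$$
This exceeds $\alpha_m$ for small $t$ whenever $J>\gamma\kappa_m$.

The choice $q_k=\prod_{j\ne k}N_j$ makes all the terms $N_kq_k$ equal, so $J=K$.

For a fold-blind choice, let $M_k=(K-1)^{-1/2}\sum_{j\ne k}N_j$, which depends only on the mean training residual. Take $q_k=\mathrm{He}_{K-1}(M_k)/\sqrt{(K-1)!}$, where $\mathrm{He}$ denotes the probabilists' Hermite polynomials. For $j\ne k$, two Gaussian integrations by parts give
$$E(N_jq_jN_kq_k)=E(\partial_kq_j\,\partial_jq_k)=\operatorname{Corr}(M_j,M_k)^{K-2}=\Big(\frac{K-2}{K-1}\Big)^{K-2},$$
with $0^0=1$. Hence $J=c_K$. ∎

*Proof of Proposition 2.2.* Take the oracle as the restricted learner. Divide the covariate space into $d$ cells of equal probability. Let $N_{jl}$ be $(Kd/n)^{1/2}$ times the sum of $\varepsilon_i/\sigma_Y$ over the observations of fold $j$ in cell $l$. On cell $l$, put
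$$\hat f_k=f+t\sigma_Y(K/n)^{1/2}q_{kl},$$
where $q_{kl}$ is either polynomial above, evaluated at $(N_{jl})_{j\ne k}$.

As $n\to\infty$, the $N_{jl}$ converge to independent standard normal variables. In terms of these limits, $\Delta_n/(2\sigma_Y^2)$ converges in law to
$$\frac t{\sqrt d}\sum_l\sum_kN_{kl}q_{kl}-\frac{t^2}{2d}\sum_l\sum_kq_{kl}^2.$$
As $d\to\infty$, this converges in law to $N(-Kt^2/2,KJt^2)$.

Put $\lambda=J/\sqrt m$ and $u=Kt^2/\sqrt m$. By Proposition 2.1, the supremum of the limiting sizes is at least
$$\Phi\Big(-\frac{z+u/2}{\sqrt{1+\lambda u}}\Big)-\omega_m .$$
Choose $u=2(z-1/\lambda)>0$. ∎

### S.4 Proof of Theorem 2

We use the following bound (Goldstein, 2010). Consider a sum of independent centered variables $\zeta_i$ with total variance $v>0$. Its Wasserstein-1 distance from $N(0,v)$ is at most $v^{-1}\sum_iE|\zeta_i|^3$.

Apply Lemma 1 with $W$ standard normal and $c=z$, so that $\varrho(c)=z$ and $c\varrho(c)>\sqrt2$. Put $V_k=\Lambda_k/B$ on the $\mathcal T_k$-measurable event that the two moment conditions hold for fold $k$, and $V_k=0$ otherwise.

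Given $\mathcal T_k$, the mean of $V_k$ is at most minus half its variance. Its law is within Wasserstein distance $\epsilon_n/B$ of the normal law with the same mean and variance. Lemma 1(ii) therefore gives
$$EH(V_k)\le\operatorname{Lip}(H)\,\epsilon_n/B,$$
however large the variance is.

By (3), $\Delta_n/s\le\theta\bar V/z+o_P(1)$, where $\theta=(1-m/n)zBK/s\le1$. Lemma 1(i) and Proposition 2.1 finish the proof. ∎

### S.5 Proof of Theorem 3

*Parts (a) and (c).* By (2) and conditional independence within a fold, $Ee^{\Lambda_k}\le1$. By convexity, $Ee^{\bar\Lambda}\le1$ for $\bar\Lambda=K^{-1}\sum_k\Lambda_k$.

The function $x\mapsto\log\Phi(\lambda x-z)$ is concave, with slope $\theta=\lambda\varphi(z)/\alpha$ at zero.

- If $\theta\le1$, then $\Phi(\lambda x-z)\le\alpha e^{\theta x}$. Hence $A(\lambda)=\alpha$ and $E\Phi(\lambda\bar\Lambda-z)\le\alpha$.
- If $\theta>1$, then $\log\Phi(\lambda x-z)-x$ attains its maximum over $\mathbb R$ at a positive point. Hence $A(\lambda)>\alpha$ and $\Phi(\lambda x-z)\le A(\lambda)e^x$ for all $x$.

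In both cases $E\Phi(\lambda\bar\Lambda-z)\le A(\lambda)$. Apply this with $(1-m/n)\lambda$ in place of $\lambda$. Since $A$ is nondecreasing, (3) and Proposition 2.1 give (a). Taking $p=\lambda^{-1/2}$ shows that $A(\lambda)\to1$, which completes (c).

*Part (b): the learners.* Fix $p>0$ and $\eta\in(0,1/2)$. Let $\mathcal R=\{x:0<f(x)<\eta\}$ and $\pi=\Pr(Y=1,X\in\mathcal R)>0$. Call an observation *marked* if $Y=1$ and $X\in\mathcal R$. Since $X$ has no atoms, there is a measurable map $u$ from $\mathcal R$ to the circle $\mathbb R/\mathbb Z$ such that $u(X)$ is uniform for a marked observation.

Let $\mathcal P_j$ be the set of values $u(X_i)$ of the marked observations in fold $j$. Put $\bar n=\pi n/K$ and $\epsilon=p/\bar n^K$. Define
$$I_k=\Big\{t:\ t+\sum_{j\ne k}t_j\in[0,\epsilon)\bmod1\ \text{ for some }(t_j)\in\prod_{j\ne k}\mathcal P_j\Big\},\qquad \mathcal B_k=\mathcal R\cap u^{-1}(I_k).$$
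Let $\hat f_k=f/n$ on $\mathcal B_k$ and $\hat f_k=f$ elsewhere, and let $\hat f_{k,\mathcal S}=g_k=f$. These fits use only data outside fold $k$, and they satisfy (A2) and (2).

*The measure of $I_k$.* Given the numbers of marked observations, $I_k$ is a union of $M=\prod_{j\ne k}|\mathcal P_j|$ arcs of length $\epsilon$. The relative position of any two arcs is uniform, so their expected overlap is $\epsilon^2$. Bonferroni's inequality shows that $\epsilon M-|I_k|$ is nonnegative, with conditional mean at most $\epsilon^2M^2/2$. Since $\bar n\epsilon M\to p$ in probability,
$$\bar n|I_k|\to p\quad\text{in probability}.\tag{9}$$

We have $\Pr(Y=1,X\in\mathcal B_k\mid\mathcal T_k)=\pi|I_k|$. The loss changes by $\log n$ on this event. On $\{Y=0,X\in\mathcal B_k\}$ it decreases by
$$\chi(X)=\log\frac{1-f(X)/n}{1-f(X)},\qquad\text{where}\quad(1-1/n)f\le\chi\le\frac f{1-f}.\tag{10}$$
By (9), the excess risk is $O_P(\log n/n)$, and the mean squared change in loss is $O_P(\log^2n/n)$. Hence (A1) holds.

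*All folds lose together.* Fold $k$ contains a marked observation with covariate in $\mathcal B_k$ exactly when some tuple in $\prod_{j=1}^K\mathcal P_j$ has its sum in $[0,\epsilon)$ modulo one. This event, $\mathcal E$, is the same for every $k$. By (9),
$$\Pr(\mathcal E^c)=E(1-\pi|I_1|)^{n/K}\to e^{-p}.$$

*Otherwise all folds gain.* On $\mathcal E^c$, the variable $\Lambda_k$ equals
$$\Gamma_k=\sum_{i\in\mathcal D_k}\chi(X_i)\,1\{Y_i=0,X_i\in\mathcal B_k\}.$$
By (10),
$$E(\Gamma_k\mid\mathcal T_k)\ge(1-\eta)(1-1/n)\,\bar n|I_k|,\qquad \operatorname{Var}(\Gamma_k\mid\mathcal T_k)\le2\eta\,\bar n|I_k| .$$
Put $p_\eta=(1-\eta)p-\eta^{1/3}$. Chebyshev's inequality and (9) give $\Pr(\Gamma_k<p_\eta)\le2p\eta^{1/3}+o(1)$. Proposition 2.1 now yields
$$\liminf_n\Pr(T>z)\ge\big(e^{-p}-2Kp\eta^{1/3}\big)\,\Phi(\lambda p_\eta-z)-\omega_m .$$
Let $\eta\to0$ and take the supremum over $p>0$. ∎

### S.6 Proof of Theorem 4

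Write
$$\sum_{i\in\mathcal D_k}(L_i^{\mathcal S}-L_i)=\frac nK(e_{k,\mathcal S}-e_k)+M_k,\qquad d_k=\frac nK(e_{k,\mathcal S}+e_k).$$
Here $d_k>0$, because $e_{k,\mathcal S}\ge\psi$. By (A3), $E(M_k^2/d_k)\le C$. Using $M_k\ge-d_k/2-M_k^2/(2d_k)$, we obtain
$$\sum_i(L_i^{\mathcal S}-L_i)\ge\tfrac12n\psi-\tfrac32n\bar e-O_P(K)=\{\tfrac12-o_P(1)\}\,n\psi .$$
By (4) and (A3), the numerator of $T$ is $\Delta_n+O_P(\sqrt m)$, and the denominator is $O_P(\sqrt m)$. Since $1-m/n\ge1/2$, it follows that $T\to\infty$ in probability. ∎

### S.7 Verification of the examples

*Remark 2.1.* An empirical risk minimizer over $\mathcal F_{\mathcal S}$ has total loss at most that of $f$, which gives (A2).

For a cross-fitted learner, assume that $\operatorname{Var}\{\ell(\hat f_{k,\mathcal S},Z)-\ell(f,Z)\mid\mathcal T_k\}\le Ce_{k,\mathcal S}$. Put $d_k=ne_{k,\mathcal S}/K$, and write $\sum_{i\in\mathcal D_k}(L_i^{\mathcal S}-L_i^*)=d_k+M_k$. By the Cauchy–Schwarz inequality, with $0/0=0$,
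$$\Big|\sum_kM_k\Big|^2\le\sum_kd_k\sum_k\frac{M_k^2}{d_k}=O_P(K)\sum_kd_k.$$
Thus $\sum_kd_k=o_P(\sqrt m)$ and $K=O(\sqrt m)$ imply (A2).

*Condition (1).* For $\gamma=1$, the condition says that $2\langle\hat f_k-g_k,\,g_k-f\rangle_k\ge-r_k$. If $g_k$ is the $\|\cdot\|_k$-projection of $\hat f_k$ onto a convex class containing $f$, this holds with $r_k=0$.

For nested least squares in a correctly specified linear model with fixed dimension and nonsingular $E(XX^\top)$, the corresponding inner product on the training sample is zero. Both factors have coefficients of order $O_P(n^{-1/2})$, and the normalized training and testing Gram matrices differ by $o_P(1)$. So the inner product on fold $k$ is $o_P(1)$.

Finally, let $x=\|\hat f_k-f\|_k$ and $y=\|g_k-f\|_k\le\rho x$. Then
$$x^2-y^2\ge\frac{1-\rho}{1+\rho}(x+y)^2\ge\frac{1-\rho}{1+\rho}\|\hat f_k-g_k\|_k^2 .$$

*Remark 2.3.* For cross-entropy with $|\xi_k|\le\delta$, the inequality $Ee^{\xi_k}\le1$ gives $-E\xi_k\ge e^{-\delta}E\xi_k^2/2$. Also $E|\xi_k-E\xi_k|^3\le2\delta\operatorname{Var}\xi_k$.

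For squared loss, put $u=\hat f_k-f$. Then $E\xi_k=-Eu^2$ and
$$\operatorname{Var}\xi_k=4E\{u^2\operatorname{Var}(Y\mid X)\}+\operatorname{Var}(u^2).$$
For $\|u\|_\infty\le1$, the third absolute central moment is at most a constant times $\|u\|_\infty Eu^2$. Both conditions of Theorem 2 follow.

## References

Bayle, A., Janson, L. and Mackey, L. (2026). The relative instability of model comparison with cross-validation. *ICML*; arXiv:2508.04409.

Chen, G., Jia, Y., Wang, G. and Zou, C. (2023). Zipper: Addressing degeneracy in algorithm-agnostic inference. arXiv:2306.16852.

Dai, B., Shen, X. and Pan, W. (2022). Significance tests of feature relevance for a black-box learner. *IEEE Transactions on Neural Networks and Learning Systems*.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

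Ebert, T. (1998). *Applications of Recursive Operators to Randomness and Complexity*. PhD thesis, University of California, Santa Barbara.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.

Kuang, Q., Gang, B. and Xia, Y. (2026). Gaussian differentially private e-values: Construction, threshold calibration, and multiple testing. arXiv:2605.29388.

Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16, 671–677.

Pitarakis, J.-Y. (2025). A novel approach to predictive accuracy testing in nested environments. *Econometric Theory*.

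Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Schennach, S. M. and Wilhelm, D. (2017). A simple parametric model selection test. *Journal of the American Statistical Association* 112, 1663–1674.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences* 117, 16880–16890.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* 118, 1645–1658.

Xu, X., Zheng, D. and Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.
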